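# The Five-term Hybrid Conjugate Gradient Method on Nonsmooth Path-differentiable Functions: Convergence without Line Search and Sharp Step-length Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background and Objective:** Adeleke and Osinuga proved that their five-term hybrid conjugate gradient method satisfies $\liminf\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz continuous and the steps satisfy the Wolfe conditions. This study removes the need for differentiability and for a line search, without changing the direction formula. **Methodology:** The method is run with arbitrary Clarke subgradients of a locally Lipschitz function that obeys the chain rule along curves. One potential inequality replaces the Zoutendijk condition. **Results:** Bounded iterates have a stationary cluster point under step-length conditions that cover Wolfe steps on smooth functions and explicit diminishing steps on nonsmooth ones. If the stationary values also have empty interior, a safeguarded rule makes every cluster point stationary. When the level set is bounded and its parameters are small, this rule also keeps the iterates bounded. A related rule, tuned to the number $N$ of iterations, attains the optimal order $N^{-1/2}$ on Lipschitz convex functions with a minimizer. **Conclusion:** For bounded iterates, nonsummable steps $\alpha_k=o(1/k)$ suffice, whereas $\alpha_k\sim c/k$ can fail for every $c>0$. The new convergence theorems are false for the earlier four-term method, so the fifth term is essential.

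**Key words:** Hybrid conjugate gradient method, nonsmooth optimization, Clarke stationary point, global convergence, step-length rule, convergence rate

## INTRODUCTION

Conjugate gradient (CG) methods treat the problem

$$\min\{f(x):x\in\mathbb R^n\}\tag{1}$$

by the recurrences

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\tag{2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{3}$$

Classically $g_k=\nabla f(x_k)$. Two standard parameters are those of Fletcher and Reeves [1] and Dai and Yuan [2]:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

The step-length is usually required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta\le\sigma<1.\tag{4}$$

Adeleke and Osinuga [3] merged five parameters into one hybrid formula. Their main theorem gives $\liminf\|g_k\|=0$ under Eq. 4, a bounded level set and a Lipschitz gradient. Their descent property holds for all step-lengths, but their convergence proof depends on both the line search and the smoothness of $f$.

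Here $f$ is only locally Lipschitz and $g_k$ is any element of the Clarke subdifferential $\partial f(x_k)$ [4]. The convergence theorems assume a chain rule that holds for all $C^1$, convex and locally Lipschitz semialgebraic functions. The directions are not truncated or restarted, and $f$ is not smoothed. The theorem of [3] is recovered as a special case.

Section 2 reviews related methods and introduces the step-length condition. Section 3 gives an algorithm and the descent property. Section 4 proves global convergence for bounded iterates, a criterion for boundedness, and rates for Lipschitz convex and weakly convex functions. Section 5 shows by examples that the step-length thresholds are sharp and that the fifth term is needed. Section 6 concludes.

## OVERVIEW OF RELATED METHODS AND NEW STEP-LENGTH CONDITION

Starting from the numerator of Wei *et al.* [5], Jian *et al.* [6] proposed the four-term parameter

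$$\beta_k^{N}=\frac{\|g_k\|^2-\max\left\{0,\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}\right\}}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1})\}}.\tag{5}$$

The five-term parameter of [3] has one more entry in the denominator:

$$\beta_k^{hAO}=\frac{\|g_k\|^2-\max\left\{0,\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}\right\}}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1}),\ -d_{k-1}^Tg_{k-1}\}}.\tag{6}$$

The last two entries had been combined earlier by Dai [7]. The convergence theorems in [3] and [6] have the same conclusion, so they do not distinguish Eq. 5 from Eq. 6.

For functions with a Lipschitz gradient, Sun and Zhang [8] replaced the line search by steps proportional to $-g_k^Td_k/\|d_k\|^2$. Li *et al.* [9] treated $C^1$ functions without a Lipschitz gradient by truncating $\beta_k$ to enforce an angle condition.

For nonsmooth convex functions, Wolfe [10] introduced conjugate subgradients. Bethke *et al.* [11] extended that scheme to semismooth functions, using a special line search, and showed that it can converge only to stationary points. Camerini *et al.* [12] and Konnov [13] gave methods without line search for convex functions, each with its own direction rule. Yuan *et al.* [14] and Jauny and Kumar [15] applied CG formulas to the Moreau-Yosida regularization, which requires an inner minimization. Loreto *et al.* [16] used classical parameters directly with subgradients but, as noted in [15], their convergence proof covers only $\beta_k=0$.

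For nonconvex functions with a chain rule, the subgradient method was analysed by Davis *et al.* [17] and Bolte and Pauwels [18]. Versions with prescribed momentum weights were analysed by Le [19] and Josz and Lai [20]. The difficulty with Eq. 6 is that the memory need not fade. It may happen that $\beta_k=1$ for all $k$ and $\|d_k\|\to\infty$ while the subgradients stay bounded. Theorem 5 shows that the usual diminishing steps can then fail.

To state the new condition, put

$$a_k=-g_k^Td_k,\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad h_k=\frac{\alpha_k\|d_k\|^2}{a_k}.\tag{7}$$

Thus $h_k$ measures the step in the units of Sun and Zhang [8]. The condition is

$$\sum_{k:\ h_k>\eta}\alpha_ka_k<\infty\qquad\text{for every }\eta>0.\tag{8}$$

It holds if $h_k\to0$. It also holds if $f(x_k)$ is bounded below and the first inequality in Eq. 4 is always satisfied. The algorithm below mixes the two kinds of step.

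## HYBRID CG ALGORITHM AND DESCENT PROPERTY

A **run** is a sequence generated by Eq. 2, 3 and 6 with arbitrary $g_k\in\partial f(x_k)$ and $\alpha_k>0$. If $g_k=0$, a stationary point has been found, so it is assumed throughout that $g_k\ne0$. Let $\varphi_k$ be the angle between $d_k$ and $-g_k$, and put

$$\lambda_k=1-\log\cos\varphi_k\ge1.$$

**Safeguarded hybrid CG algorithm:**

**Step 1:** Choose $x_0$, $\delta\in(0,1)$, $\kappa\in[0,1)$ and numbers $\eta_k>0$ with $\eta_k\to0$ and $\sum\eta_k=\infty$. Set $k=0$.

**Step 2:** Take $g_k\in\partial f(x_k)$ and compute $d_k$ from Eq. 3 and 6.

**Step 3:** Compute the fallback step $\alpha_k^0=\eta_ka_k/(\lambda_k^2\|d_k\|^2)$.

**Step 4:** Optionally, obtain a trial step $t$ by any procedure. Accept it as $\alpha_k$ if

$$t\ge\alpha_k^0,\qquad\cos\varphi_k\ge\kappa,\qquad f(x_k+td_k)\le\min_{i\le k}f(x_i)-\delta ta_k.\tag{9}$$

If no trial step is accepted, set $\alpha_k=\alpha_k^0$.

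**Step 5:** Compute $x_{k+1}$ from Eq. 2, increase $k$ by one and go to Step 2.

Without trial steps, the algorithm uses one subgradient per iteration and no function values. It also contains the algorithm of [3]. Indeed, if $\nabla f$ is $L$-Lipschitz, a Wolfe step satisfies $t\ge(1-\sigma)a_k/(L\|d_k\|^2)$. If Wolfe steps are always tried, $\kappa=0$ and $\sup\eta_k\le(1-\sigma)/L$, then all of them are accepted.

In the next theorem, the statements $a_k>0$ and $\xi_k\le1$ are from [3], and the normalization by $a_k$ is that of Dai and Yuan [2]. The second bound in Eq. 10 is what the fifth term adds.

**Theorem 1:** In every run, $a_k>0$ for all $k$. Put $w_k=1/a_k$, $v_k=-w_kd_k$, $M_k=\|v_k\|$ and, for $k\ge1$, $\xi_k=\beta_ka_{k-1}/a_k$. Then for $k\ge1$

$$0\le\xi_k\le1,\qquad \xi_k\le w_k\|g_k\|^2,\tag{10}$$

$$v_k=\xi_kv_{k-1}+w_kg_k,\qquad M_k^2=\xi_k^2M_{k-1}^2+2w_k-w_k^2\|g_k\|^2,\tag{11}$$

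and for $k\ge0$

$$\|g_k\|^{-2}\le M_k^2\le\sum_{i=0}^k\|g_i\|^{-2}.\tag{12}$$

**Proof:** First, $a_0=\|g_0\|^2>0$. Suppose $a_{k-1}>0$. By the Cauchy-Schwarz inequality, the numerator in Eq. 6 lies in $[0,\|g_k\|^2]$. Hence

$$\beta_k\ge0,\qquad\beta_k(a_{k-1}+g_k^Td_{k-1})\le\|g_k\|^2,\qquad\beta_ka_{k-1}\le\|g_k\|^2.\tag{13}$$

Therefore $a_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}\ge\beta_ka_{k-1}$. This is positive if $\beta_k>0$, and $a_k=\|g_k\|^2$ if $\beta_k=0$. Eq. 10 follows.

Dividing Eq. 3 by $-a_k$ gives the first identity in Eq. 11. Squaring $\xi_kv_{k-1}=v_k-w_kg_k$ and using $g_k^Tv_k=1$ gives the second. The relation $g_k^Tv_k=1$ also gives the lower bound in Eq. 12. The upper bound follows by induction from $M_0=1/\|g_0\|$ and $2w_k-w_k^2\|g_k\|^2\le\|g_k\|^{-2}$. ∎

The following identities are immediate from the definitions:

$$x_{k+1}-x_k=-\frac{h_kv_k}{M_k^2},\qquad h_k=\ell_kM_k=\alpha_ka_kM_k^2,\qquad\cos\varphi_k=\frac1{M_k\|g_k\|}.\tag{14}$$

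In particular, $\ell_k\le h_k\|g_k\|$.

## GLOBAL CONVERGENCE

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The map $\partial f$ is locally bounded and upper semicontinuous, with nonempty compact convex values [4]. Hence $m(x)=\operatorname{dist}(0,\partial f(x))$ is lower semicontinuous. A point $x$ is **stationary** if $m(x)=0$, and $f(x)$ is then a **stationary value**. Each result below states which of the following it uses.

**Assumptions:**

- **(i)** The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.
- **(ii)** The function $f$ is path-differentiable: for every Lipschitz curve $\gamma$ and almost every $t$, $(f\circ\gamma)'(t)=g^T\gamma'(t)$ for all $g\in\partial f(\gamma(t))$.
- **(iii)** The set of stationary values has empty interior.

Assumption (ii) holds for Clarke regular functions, which include $C^1$ functions, convex functions and their sums. Both (ii) and (iii) hold for locally Lipschitz functions that are semialgebraic or, more generally, definable in an o-minimal structure. These facts are proved in [17, Section 5]. Assumption (iii) also holds for convex functions and, by Sard's theorem, for $C^n$ functions.

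One elementary fact will be used twice. Let $y$ be nonstationary and let $p$ be the element of least norm in $\partial f(y)$. Then $g^Tp\ge\|p\|^2$ on $\partial f(y)$. By upper semicontinuity, the vector $q_y=3p/\|p\|^2$ satisfies

$$g^Tq_y\ge2\quad\text{for all }g\in\partial f(x)\text{ and all }x\text{ in some open ball }B_y\text{ about }y.\tag{15}$$

The first lemma is the main tool. Its potential equals $\|v_k-q\|^2-\|q\|^2$, a quantity familiar from the relaxation method for linear inequalities [21]. Here $q$ is allowed to move with the iterate. Write $s^+=\max\{s,0\}$.

**Lemma 1:** Let $q:\mathbb R^n\to\mathbb R^n$ be $\Lambda$-Lipschitz and put $\Psi_k=M_k^2-2v_k^Tq(x_k)$. If $k\ge1$, $\|g_k\|\le G$ and $g_k^Tq(x_k)\ge1+b$ with $b\ge0$, then

$$\Psi_k^+\le\left(\Psi_{k-1}+2\Lambda h_{k-1}-\frac{2b}{G^2}\right)^+.\tag{16}$$

**Proof:** Eq. 10 and 11 give $M_k^2\le\xi_kM_{k-1}^2+2w_k$. Since $M_{k-1}\ell_{k-1}=h_{k-1}$,

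$$v_k^Tq(x_k)\ge\xi_k\left(v_{k-1}^Tq(x_{k-1})-\Lambda h_{k-1}\right)+(1+b)w_k.$$

Hence $\Psi_k\le\xi_k(\Psi_{k-1}+2\Lambda h_{k-1})-2bw_k$. Now use $w_k\ge\xi_k/G^2$ and $0\le\xi_k\le1$. ∎

A **path** is the polygonal line through finitely many consecutive iterates of a run. Its **mesh** is the largest value of $h_k\lambda_k^2$ over its edges $[x_k,x_{k+1}]$. The next bound is independent of the history of the run before the path begins.

**Lemma 2:** Let $G>0$ and $q\in\mathbb R^n\setminus\{0\}$. Consider a path of mesh $\mu$ whose edges all satisfy $\|g_k\|\le G$ and $g_k^Tq\ge2$. Call an edge bad if

$$q^T(x_{k+1}-x_k)>-\frac{\ell_k}{2G}.$$

Then the bad edges have total length at most $C\mu$, where $C$ depends only on $G$ and $\|q\|$.

**Proof:** Put $Q=\|q\|$ and $\Psi_k^t=M_k^2-2tv_k^Tq$ for $t\ge1$. Apply Lemma 1 to the constant field $tq$, with $\Lambda=0$ and $b=t$. It shows that the edges with $\Psi_k^t>0$ form an initial part of the path, along which $\Psi_k^t$ falls by at least $2t/G^2$ per step. Thus, for any $B>0$, at most $1+BG^2/(2t)$ edges satisfy $0<\Psi_k^t\le B$.

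If $\Psi_k^1\le0$, Eq. 14 gives $q^T(x_{k+1}-x_k)\le-h_k/2\le-\ell_k/(2G)$. So a bad edge has $\Psi_k^1>0$. There are two cases.

**Case I:** $M_k\le2Q$. A bad edge of this kind has $0<\Psi_k^1\le8Q^2$. There are at most $1+4Q^2G^2$ such edges, each of length at most $G\mu$.

**Case II:** $2tQ<M_k\le4tQ$, where $t=2^j$ for an integer $j\ge0$. Then $0<\Psi_k^t\le24t^2Q^2$, so there are at most $1+12tQ^2G^2$ such edges. Since $\|g_k\|\ge2/Q$, Eq. 14 gives $\lambda_k\ge\log(4t)=(j+2)\log2$. Each of these edges therefore has length

$$\ell_k=\frac{h_k}{M_k}\le\frac{\mu}{2tQ(j+2)^2\log^22}.$$

Adding the two cases proves the lemma with

$$C=G(1+4Q^2G^2)+\frac{1+12Q^2G^2}{2Q\log^22}\sum_{j\ge0}\frac1{(j+2)^2}.\qquad∎$$

Passing to limit curves is a standard device in stochastic approximation [17, 22]. Lemma 2 makes it available here, provided the curves are parametrized by arc length.

**Lemma 3:** Assume (ii). Let $K$ be compact and let $G>0$ bound the subgradients of $f$ on $K$. Take a sequence of paths in $K$, possibly from different runs, with meshes $\mu_j\to0$. Fix $T>0$ and let $\gamma_j:[0,T]\to K$ be a subarc of the $j$th path, parametrized by arc length in the direction of travel. Then a subsequence converges uniformly to a curve $\gamma$ with

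$$f(\gamma(T))\le f(\gamma(0))-\frac1{6G}\int_0^Tm(\gamma(t))^2\,dt.\tag{17}$$

In particular, $f(\gamma(T))<f(\gamma(0))$ if $\gamma(0)$ is nonstationary.

**Proof:** The Arzelà-Ascoli theorem gives a subsequence with a 1-Lipschitz uniform limit $\gamma$. Fix $t\in(0,T)$ at which $\gamma$ is differentiable and the identity in (ii) holds. Put $y=\gamma(t)$ and let $p$ be the element of least norm in $\partial f(y)$. If $p=0$, then $(f\circ\gamma)'(t)=0$.

Otherwise take $q_y$ and $B_y$ from Eq. 15. Every edge of the $j$th path has length at most $G\mu_j$. So for small $\varepsilon>0$ and large $j$, all edges used by $\gamma_j$ during $[t,t+\varepsilon]$ lie in $B_y$. Lemma 2, applied to these edges, gives

$$q_y^T\big(\gamma_j(t+\varepsilon)-\gamma_j(t)\big)\le-\frac{\varepsilon}{2G}+C\mu_j\left(\|q_y\|+\frac1{2G}\right).$$

Let $j\to\infty$, divide by $\varepsilon$ and let $\varepsilon\to0$. Then $q_y^T\gamma'(t)\le-1/(2G)$, and so

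$$(f\circ\gamma)'(t)=p^T\gamma'(t)\le-\frac{\|p\|^2}{6G}.$$

Integration gives Eq. 17. The last assertion follows from the lower semicontinuity of $m$. ∎

**Theorem 2:** Let $f$ be locally Lipschitz and satisfy (ii). For every bounded run satisfying Eq. 8, either some cluster point is stationary, or

$$\inf_k\cos\varphi_k>0\qquad\text{and}\qquad\sum_k(\alpha_k+\ell_k+h_k)<\infty.\tag{18}$$

**Proof:** Let $K$ be a closed ball containing the run and let $G$ bound the subgradients on $K$. Suppose that the compact set $X$ of cluster points contains no stationary point. Then there is $\nu>0$ such that $m\ge\nu$ on $X$ and $\|g_k\|\ge\nu$ for all $k$.

The first task is to bound $M_k$. Construct a pseudo-gradient field as in Chang [23]. Cover $X$ by finitely many balls $B_{y_j}$ from Eq. 15. Choose smooth functions $\rho_j\ge0$, compactly supported in $B_{y_j}$, whose sum is 1 near $X$. The field $q=\sum_j\rho_jq_{y_j}$ is bounded by some $Q$ and is $\Lambda$-Lipschitz for some $\Lambda>0$. Since $\operatorname{dist}(x_k,X)\to0$, it satisfies $g_k^Tq(x_k)\ge2$ for all large $k$.

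Take $\Psi_k$ from Lemma 1 and put $Y_k=\Psi_k^++2Q^2$. From

$$M_k^2\le\Psi_k+2QM_k\le\Psi_k+\tfrac12M_k^2+2Q^2$$

it follows that $M_k^2\le2Y_k$. Put $\eta=1/(\Lambda G^2)$ and apply Lemma 1 with $b=1$. For large $k$, if $h_k\le\eta$ then $Y_{k+1}\le Y_k$. If $h_k>\eta$, then Eq. 14 gives

$$Y_{k+1}\le Y_k+2\Lambda\alpha_ka_kM_k^2\le(1+4\Lambda\alpha_ka_k)Y_k.$$

By Eq. 8, the product of these factors is finite. Hence $\bar M=\sup_kM_k<\infty$. Consequently $\cos\varphi_k\ge1/(\bar MG)$ and $\lambda_k$ is bounded.

For any $\eta'>0$, the inequality $h_k>\eta'$ implies $\alpha_ka_k>\eta'/\bar M^2$. By Eq. 8 this happens only finitely often. Therefore $h_k\lambda_k^2\to0$ and $\ell_k\to0$.

Suppose that $\sum\ell_k=\infty$. For any $T>0$, apply Lemma 3 to the arcs of length $T$ that start at $x_j$, $j\to\infty$. The limit curve lies in $X$, and $f$ falls along it by at least $T\nu^2/(6G)$. This is impossible for large $T$, because $f$ is bounded on $X$. Hence $\sum\ell_k<\infty$.

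Finally, $h_k\le\bar M\ell_k$. Eq. 11 gives $w_k\|g_k\|\le2\bar M$, so $\alpha_k=\ell_kw_k/M_k\le2\bar MG\ell_k/\nu$. This proves Eq. 18. ∎

**Corollary 1:** Under (ii), a bounded run has a stationary cluster point in each of the following cases:

- **(a)** $h_k\to0$ and $\sum h_k=\infty$.
- **(b)** $\sqrt k\,\ell_k\to0$ and $\sum\ell_k=\infty$.
- **(c)** $k\alpha_k\to0$ and $\sum\alpha_k=\infty$.
- **(d)** $f$ is $C^1$ and all steps satisfy Eq. 4.

**Proof:** Suppose that no cluster point is stationary. Then $0<\nu\le\|g_k\|\le G$ for some constants $\nu$ and $G$. By Eq. 12 and 13,

$$M_k=O(\sqrt k),\qquad\|d_k\|\le G+\beta_ka_{k-1}M_{k-1}\le G+G^2M_{k-1}=O(\sqrt k).$$

In cases (a)-(c), it follows that $h_k=\ell_kM_k=\alpha_k\|d_k\|M_k\to0$. So Eq. 8 holds, and Eq. 18 contradicts the assumed divergence.

In case (d), the first Wolfe condition gives $\sum\alpha_ka_k<\infty$, so Eq. 8 holds again. By Eq. 18, $x_k$ converges and $M_k$ is bounded. The second Wolfe condition then gives $1-\sigma\le\|g_{k+1}-g_k\|M_k\to0$, a contradiction. ∎

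Under (i), a Wolfe run is bounded. Case (d) therefore contains the main theorem of [3], without its Lipschitz assumption. The next theorem strengthens the conclusion. Part (a) is modelled on the stability results of Josz and Lai [20], and the level-crossing argument follows the pattern of [17].

**Theorem 3:** Let $f$ be locally Lipschitz and satisfy (ii) and (iii). Let $\{x_k\}$ be generated by the safeguarded hybrid CG algorithm.

- **(a)** If (i) holds, there is $\bar\eta>0$, depending only on $f$ and $x_0$, such that $\{x_k\}$ is bounded whenever $\sup_k\eta_k\le\bar\eta$.
- **(b)** If $\{x_k\}$ is bounded, it has a stationary cluster point $\bar x$, and $f(x_k)\to f(\bar x)$.
- **(c)** Suppose that $\{x_k\}$ is bounded, and that either $\kappa>0$ or only finitely many trial steps are accepted. Then every cluster point is stationary. If $f$ is also $C^1$, then $\lim\|g_k\|=0$.

**Proof:** Parts (a) and (b) use the following claim.

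*Claim.* Let $K$ be a closed ball and let $c<c'$, where $c$ is not a stationary value. Then no path in $K$ of sufficiently small mesh passes from a point with $f\le c$ to a later point with $f\ge c'$.

Otherwise there are such paths with meshes tending to zero. Each has a subarc that starts at level $c$, ends at level $c'$ and satisfies $f\ge c$ throughout. Its length is at least $T=(c'-c)/L$, where $L>0$ is a Lipschitz constant of $f$ on $K$. Lemma 3, applied to the initial pieces of length $T$, gives a limit curve with $f(\gamma(0))=c\le f(\gamma(T))$. But $\gamma(0)$ is nonstationary, which contradicts the last assertion of that lemma. The claim is proved.

**(a)** Choose a closed ball $B$ whose interior contains $\Omega$. Then $c'=\min_{\partial B}f>f(x_0)$. By (iii), some $c\in(f(x_0),c')$ is not a stationary value. Let $K$ be the concentric ball with radius larger by 1, and let $G>0$ bound the subgradients on $K$. Choose $\bar\eta\le1/G$ so small that the claim applies to meshes at most $\bar\eta$.

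Suppose that $x_{k+1}$ is the first iterate outside $B$. Let $i\le k$ be the last index up to $k$ with $x_i\in\Omega$. Accepted trial steps end in $\Omega$, so steps $i,\dots,k$ are all fallback steps. They form a path of mesh at most $\bar\eta$. Its edges have length at most 1, so it lies in $K$. It starts below level $c$ and meets $\partial B$, contradicting the claim.

**(b)** Let $A$ be the set of indices of accepted trial steps. By Eq. 9, each $k\in A$ lowers the best function value so far by at least $\delta\alpha_ka_k$. Hence

$$\sum_{k\in A}\alpha_ka_k<\infty.\tag{19}$$

For $k\notin A$, $h_k\le\eta_k\to0$. So Eq. 8 holds. Also $h_k\ge\eta_k/\lambda_k^2$ for all $k$, so Eq. 18 would imply $\sum\eta_k<\infty$. Theorem 2 therefore gives a stationary cluster point $\bar x$.

Suppose that $f(x_k)$ does not converge. Choose $\liminf f(x_k)<c<c'<\limsup f(x_k)$ with $c$ not a stationary value. There are arbitrarily large indices $i<j$ with $f(x_i)<c$, $f(x_j)>c'$ and $f(x_k)\ge c$ for $i<k\le j$. By Eq. 9, none of the steps $i,\dots,j-1$ belongs to $A$. The meshes of these paths therefore tend to zero, contradicting the claim. Hence $f(x_k)\to f(\bar x)$.

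**(c)** Under either hypothesis, there is $\kappa'>0$ with $\cos\varphi_k\ge\kappa'$ for all $k\in A$. Suppose that $y$ is a nonstationary cluster point. Choose $r,\nu>0$ such that $m\ge\nu$ on the ball $B'$ of radius $2r$ about $y$.

If $k\in A$ and $x_k\in B'$, then Eq. 14 gives

$$h_k\lambda_k^2\le\frac{(1-\log\kappa')^2}{(\kappa'\nu)^2}\,\alpha_ka_k.$$

If $k\notin A$, then $h_k\lambda_k^2=\eta_k$. By Eq. 19, $h_k\lambda_k^2\to0$ along the indices with $x_k\in B'$.

The run has infinite length, because $y$ and $\bar x$ are distinct cluster points. Take $x_{k_j}\to y$ and consider the arcs of length $r$ starting at $x_{k_j}$. For large $j$, all their edges start in $B'$. Lemma 3 gives a limit curve with $\gamma(0)=y$ and $f(\gamma(r))<f(y)$. The lengths of these edges tend to zero, so $\gamma(r)$ is also a cluster point. This contradicts the convergence of $f(x_k)$. The statement for $C^1$ functions follows by compactness. ∎

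Lemma 1 also gives explicit rates for the Sun-Zhang step, although $f$ may be nonsmooth.

**Theorem 4:** Let $f$ be $G$-Lipschitz, let $N\ge1$ and take $\alpha_k=h\,a_k/\|d_k\|^2$ for $0\le k<N$.

**(a)** Suppose that $f$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. For $h=R/(G\sqrt{2N})$,

$$\min_{k<N}f(x_k)-f(x^*)\le\frac{2\sqrt2\,GR}{\sqrt N}.$$

**(b)** Suppose that $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$ and that $f(x_0)-\inf f\le\Delta<\infty$. Let $F(x)=\min_y\{f(y)+\rho\|y-x\|^2\}$ be the Moreau envelope. For $h=\sqrt{\Delta/(2\rho G^2N)}$,

$$\min_{k<N}\|\nabla F(x_k)\|^2\le8G\sqrt{2\rho\Delta/N}.$$

**Proof:** First let $F$ be any function that is bounded below and has a $\Lambda$-Lipschitz gradient. It will be shown that

$$\varepsilon:=\min_{k<N}g_k^T\nabla F(x_k)\le\frac{2(F(x_0)-\inf F)}{hN}+2\Lambda hG^2.\tag{20}$$

Assume $\varepsilon>2\Lambda hG^2$, since otherwise there is nothing to prove. Put $c=\varepsilon-\Lambda hG^2$. Apply Lemma 1 to $q=\nabla F/c$, which is $(\Lambda/c)$-Lipschitz, with $b=\Lambda hG^2/c$. This gives $\Psi_k^+\le\Psi_{k-1}^+$ for $1\le k<N$. Also $\Psi_0=(1-2g_0^Tq(x_0))/\|g_0\|^2<0$. Hence $\Psi_k\le0$, that is, $v_k^T\nabla F(x_k)\ge cM_k^2/2$ for all $k<N$. By Eq. 14 and $\ell_k\le hG$,

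$$F(x_{k+1})\le F(x_k)-\frac{hc}2+\frac{\Lambda h^2G^2}2=F(x_k)-\frac h2(\varepsilon-2\Lambda hG^2).$$

Summation proves Eq. 20.

For (a), take $F(x)=\frac12\|x-x^*\|^2$ and $\Lambda=1$, and use $f(x_k)-f(x^*)\le g_k^T(x_k-x^*)$.

For (b), let $\hat x$ be the unique minimizer defining $F(x)$. It is standard that $\nabla F(x)=2\rho(x-\hat x)\in\partial f(\hat x)$, and that

$$(g-g')^T(y-y')\ge-\rho\|y-y'\|^2\qquad\text{for }g\in\partial f(y),\ g'\in\partial f(y');$$

see [24]. Apply this inequality at $\hat x$ and $\hat x'$, and put $u=x-x'$ and $\hat u=\hat x-\hat x'$. It gives $2u^T\hat u\ge\|\hat u\|^2$, so $\|u-\hat u\|\le\|u\|$ and one may take $\Lambda=2\rho$. Applied at $x_k$ and $\hat x_k$, it gives $g_k^T\nabla F(x_k)\ge\frac12\|\nabla F(x_k)\|^2$. Finally, $F(x_0)-\inf F\le\Delta$. Substitution in Eq. 20 proves (b). ∎

The order in (a) is optimal: in sufficiently high dimension, no deterministic first-order method can guarantee an error below a fixed multiple of $GR/\sqrt N$ after $N$ evaluations [25]. Part (b) gives $\|\nabla F(x_k)\|\le\epsilon$ within $O(\epsilon^{-4})$ iterations. Davis and Drusvyatskiy [24] proved that bound for the subgradient method, and the use of $F$ as a potential is theirs.

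**Remark:** The proofs of Theorems 1-4 use the formula for $\beta_k$ only through Eq. 13. They therefore apply to every parameter with

$$0\le\beta_k\le\frac{\|g_k\|^2}{\max\{d_{k-1}^T(g_k-g_{k-1}),\,-d_{k-1}^Tg_{k-1}\}},$$

including the hybrid of Dai [7].

## SHARPNESS TESTS

The tests in this section are exact constructions; no numerical experiments are reported. The first shows that the alternative in Eq. 18 can occur, so Wolfe steps alone do not suffice on nonsmooth functions. It adapts a type of example studied for the gradient method by Asl and Overton [26].

**Example 1:** Let $f(y,z)=|y|+2|z|$ and $\sigma\ge5/6$. This range includes the value $\sigma=0.9$ used in [3]. Start from $y_0>0$ and $z_0>11y_0/(2\delta)$.

As long as $y_k$ alternates in sign and $z_k>0$, the gradients are $g_k=((-1)^k,2)$. Put $t_k=-g_{k+1}^Td_k/a_k$, so that $a_0=5$ and $t_0=3/5$. Induction in Eq. 6 gives

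$$\beta_{k+1}=\frac2{a_k},\qquad a_{k+1}=5+2t_k,\qquad t_{k+1}=\frac5{5+2t_k}\in\left[\frac35,\frac56\right].$$

Thus the second Wolfe condition holds. Write $d_k=-((-1)^kP_k,Q_k)$. Then $P_k=(1-t_k)a_k/2$ and $Q_k=(1+t_k)a_k/4$, so $0<Q_k/P_k\le11/2$.

Put $r=(1-\delta)/(1+\delta)$ and $\alpha_k=(1+r)|y_k|/P_k$. Then $y_{k+1}=-ry_k$, and the total decrease of $z_k$ is at most $11y_0/(2\delta)$. So the sign pattern persists. Each step lowers $f$ by

$$(1-r)|y_k|+2\alpha_kQ_k=\alpha_k(\delta P_k+2Q_k)\ge\delta\alpha_ka_k.$$

Both Wolfe conditions hold, yet the iterates converge to a nonstationary point $(0,z_\infty)$ with $z_\infty>0$.

**Theorem 5:** Let $c>0$. For each of (a) and (b) below, there is a locally Lipschitz function on $\mathbb R^3$ satisfying (i)-(iii) and a bounded sequence generated by Eq. 2 and 3 that has no stationary cluster point. The function is differentiable at every iterate.

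- **(a)** $\beta_k=\beta_k^{hAO}$, and $h_k$, $\sqrt k\,\ell_k$ and $k\alpha_k$ all tend to $c$.
- **(b)** $\beta_k=\beta_k^{N}$, $\sqrt k\,h_k\to c$ and $\lambda_k=O(\log k)$.

By (a), none of the three limits in Corollary 1(a)-(c) can be replaced by a small positive bound independent of $f$. By (b), with $\eta_k=h_k\lambda_k^2$ and no trial steps, Theorems 2 and 3 are false for the four-term method.

**Proof:** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and put $\omega=1/\sqrt2$. Take $p=0$ for (a) and $p=1/2$ for (b).

*Directions.* Define

$$S_k=1+\sum_{j=1}^kj^p,\qquad U_k=\sqrt{S_k-1/8},\qquad D_k=U_k-U_{k-1}=\frac{k^p}{U_k+U_{k-1}}.$$

For $k\ge1$, the bound $S_k\ge k+1$ gives $U_kU_{k-1}\ge k$, and hence $D_k\le1/2$. So $\psi_k\in(0,\pi/2)$ can be defined by

$$\sin^2\frac{\psi_k}2=\frac{1/2-D_k^2}{4U_kU_{k-1}}.\tag{21}$$

Put $\theta_0=0$, $\theta_k=\theta_{k-1}+\psi_k$ and

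$$d_k=\left(\mathrm iU_ke^{\mathrm i\theta_k},\,-(-1)^k\omega/2\right),\qquad g_0=-d_0,\qquad g_k=d_{k-1}-d_k.$$

Then $\|d_k\|^2=S_k$. For $k\ge1$, the complex component of $g_k$ has modulus $\omega$ by Eq. 21, and its last component is $(-1)^k\omega$. Thus $\|g_k\|=1$ for all $k$, and

$$a_0=1,\qquad a_k=\frac{1+k^p}2,\qquad g_k^Td_{k-1}=1-a_k\quad(k\ge1).$$

It follows that $g_1^Tg_0=0$, and $g_k^Tg_{k-1}\le\omega^2-\omega^2=0$ for $k\ge2$. Also $d_{k-1}^T(g_k-g_{k-1})=1-a_k+a_{k-1}\le1$. Hence $\beta_k^N=1$. If $p=0$, then $a_k=1$ and $\beta_k^{hAO}=1$ as well. In both cases Eq. 3 holds.

*Iterates.* As $k\to\infty$,

$$U_k^2\sim\frac{k^{1+p}}{1+p},\qquad D_k\to0,\qquad\frac{D_{k+1}}{D_k}=1+O(1/k),\qquad\psi_k\sim\frac\omega{U_k}.$$

The ratio of consecutive right-hand sides in Eq. 21 is therefore

$$\big(1+o(1/k)\big)\frac{U_{k-1}}{U_{k+1}}=1-\frac{1+p+o(1)}k.$$

So $\psi_k$ decreases strictly from some index $k_0\ge1$ on. For $k\ge k_0$, put $\tau_k=\tan(\psi_k/2)$ and define $x_k=(u_k,z_k)$ by

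$$\alpha_k=\frac{\tau_k+\tau_{k+1}}{U_k},\qquad u_k=e^{\mathrm i\theta_k}(1-\mathrm i\tau_k),\qquad z_k=\frac\omega2\sum_{j\ge k}(-1)^j\alpha_j.$$

Since $u_{k+1}=e^{\mathrm i\theta_k}(1+\mathrm i\tau_{k+1})$, Eq. 2 holds. The $\alpha_k$ decrease strictly to zero. Hence the $z_k$ are distinct, have sign $(-1)^k$ and tend to zero. All cluster points lie on the circle $\Gamma=\{|u|=1,\ z=0\}$.

For $k<k_0$, define $x_k=x_{k+1}-\alpha_kd_k$ backwards. Choose $\alpha_k>0$ so that $u_k\ne0$, $z_k\ne0$ and $z_k$ differs from all later values. This excludes only countably many choices.

*Objective function.* Let $f_0(u,z)=\omega(|u|+|z|)$. The complex component of $g_k$ equals

$$\mathrm ie^{\mathrm i\theta_k}\left(U_{k-1}(e^{-\mathrm i\psi_k}-1)-D_k\right)=e^{\mathrm i\theta_k}(\omega+o(1)).$$

Hence $e_k=g_k-\nabla f_0(x_k)\to0$. Each $x_k$ is isolated from the other iterates. Choose disjoint closed balls about the $x_k$, of radii $r_k\le1$, that avoid $\{u=0\}$ and $\{z=0\}$. Put

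$$\chi_k(x)=e_k^T(x-x_k)\left[\left(1-\frac{\|x-x_k\|^2}{r_k^2}\right)^+\right]^2,\qquad f=f_0+\sum_k\chi_k.$$

Each $\chi_k$ is $C^1$, with $|\chi_k|\le\|e_k\|$, $\|\nabla\chi_k\|\le2\|e_k\|$ and $\nabla\chi_k(x_k)=e_k$. The supports are disjoint and $e_k\to0$, so the series converges in the $C^1$ norm. Thus $\nabla f(x_k)=g_k$. The function $f$ is coercive and is the sum of a convex function and a $C^1$ function, so (i) and (ii) hold.

Outside the open balls $\partial f=\partial f_0$, and the only stationary point there is the origin. In particular, no point of $\Gamma$ is stationary. Inside each open ball $f$ is $C^\infty$, so Sard's theorem gives (iii).

*Step-lengths.* By construction,

$$\alpha_k\sim\omega/U_k^2,\qquad\ell_k\sim\omega/U_k,\qquad h_k\sim\omega/a_k,\qquad\cos\varphi_k=a_k/\sqrt{S_k}.$$

This proves (a) with $c=\omega$ and (b) with $c=2\omega$. For $s>0$, replacing $f(x)$ by $sf(x/s)$ and $x_k$ by $sx_k$ leaves $g_k$ and $d_k$ unchanged and multiplies $\alpha_k$, $\ell_k$ and $h_k$ by $s$. This gives every $c>0$. ∎

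## CONCLUSION

The convergence theorem of Adeleke and Osinuga has been extended to bounded runs on locally Lipschitz path-differentiable functions, with step-lengths that need no line search. Under assumption (iii), every cluster point of a bounded run of the safeguarded algorithm is stationary, provided that $\kappa>0$ or that only finitely many trial steps are accepted. On Lipschitz convex functions with a minimizer, the same directions with a tuned Sun-Zhang step attain the optimal order $N^{-1/2}$. The thresholds for diminishing steps are sharp.

Two questions are left open. One is whether the factor $\lambda_k^{-2}$ in the fallback step is needed for Theorem 3(c). The other is whether the rates of Theorem 4 persist when arbitrary trial steps are allowed.

## SIGNIFICANCE STATEMENT

This study shows that a hybrid CG formula designed for smooth problems can be applied directly to subgradients of a broad class of nonconvex functions, provided the step-lengths are suitably chosen. It also identifies a role for the fifth term. That term supplies the inequality $\xi_k\le w_k\|g_k\|^2$, and the nonsmooth convergence theorems fail when it is removed.
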